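# On the Prediction Limits of Temporal Graph Learning Algorithms: The Price of Respecting Time and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

Many temporal graph learning (TGL) algorithms pass information only along time-respecting paths. We determine what this design costs on sparse temporal graphs whose nodes follow an arbitrary finite-state Markov chain and interact through a dot-product kernel. We give two formulas for the best link prediction error, one for time-respecting algorithms and one for all algorithms. At interaction strength $\lambda$ they hold up to a factor $1\pm|\lambda|$ in the event rate, so they are exact as $\lambda\to0$. In that limit, **every time-respecting algorithm needs at least twice the optimal event rate to beat chance**, whatever its width, depth or memory. The factor is exactly two for all rank-one models and all symmetric block models, and for two communities it is exactly two at every $\lambda$. In higher rank it is unbounded: link intensities can be almost perfectly predictable while all time-respecting algorithms stay at chance. A small memory-based model is optimal among time-respecting algorithms, and a deep graph network that may traverse past events in any order removes the loss.

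## 1 Introduction

A temporal graph records who interacted with whom and when. The main task of TGL is link prediction: given the events up to time $t$, decide which pairs are about to interact.

Many TGL architectures share one design decision. JODIE [Kumar et al., 2019] updates the memories of two nodes when they meet. TGAT [Xu et al., 2020] aggregates over ever earlier events, and CAW [Wang et al., 2021] samples walks that run backward in time. GraphMixer [Cong et al., 2023] and SToNe [Cong et al., 2024] read recent one-hop events. In all of them, what a neighbor does *after* an interaction is never passed back through that interaction. Causality does not require this, since those later events also precede the prediction time.

Cong et al. [2024] asked which TGL architectures predict well and why. They gave upper bounds on the error of GNN-, RNN- and memory-based methods in an over-parameterized regime. Upper bounds cannot tell us ① the best error a family of architectures can reach, ② whether one family is worse than another, or ③ when depth is necessary. We answer these three questions for a general class of latent-state temporal graphs.

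**Contributions.**

- (*Theory*) Theorem 1 expresses the optimal error, with and without the time-respecting constraint, through one filtering function of a single node. Our main result, Theorem 2, shows that the price of the constraint is always at least two, exactly two under symmetry, and unbounded in general. Theorem 3 gives the exact factor for two communities at every interaction strength.
- (*Algorithm*) Section 4 gives a memory-based model and a GNN-based model that attain the two limits. Adding a fixed number of GNN layers to a memory module, as TGN does [Rossi et al., 2020], does not lower its threshold.

## 2 Related works and preliminaries

**Generalization and expressive power.** Besides the bounds of Cong et al. [2024], TGL architectures have been compared by the graphs they can distinguish [Souza et al., 2022; Wałęga and Rawson, 2024]. These are worst-case separations and do not determine prediction error.

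**Dynamic block models.** The closest work is Ghasemian et al. [2016]. They derived by the cavity method a detectability threshold for unrestricted algorithms, and proposed belief propagation on the space-time graph. The unrestricted threshold in Theorem 3 is the continuous-time form of theirs. Yang et al. [2024] study mutual information for a fixed number of snapshots at large degree. Wu et al. [2021] study local streaming algorithms with static labels. We know of no earlier determination of the error or threshold of time-respecting algorithms.

**Tools.** For a single Gaussian channel, Guo et al. [2005] found a factor two between filtering and smoothing at vanishing signal-to-noise ratio. Our thresholds need not lie in that regime. We use the identity of Duncan [1970], the tree methods of Evans et al. [2000] and Mossel et al. [2015], and the free energy bound of El Alaoui and Krzakala [2018]. Our comparison of sparse and Gaussian observations is a multiplicative form of the universality in Deshpande et al. [2017]. The shift arguments in Appendix C come from spatial coupling [Kudekar et al., 2011; Yedla et al., 2014; Barbier et al., 2018]. We extend them to matrices with the sweeping process of Moreau [1977].

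**Notation.** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\preceq$ is the positive semidefinite (PSD) order. The *second moment* of a random vector $m$ is $\mathbb E\,mm^\top$.

## 3 Prediction limits of temporal graph learning methods

### 3.1 Problem setting for theoretical analysis

Each of $n$ nodes has a hidden state $Z_u(s)$ in a finite set $\mathcal Z$, and an embedding $X_u(s)=x(Z_u(s))\in\mathbb R^d$. Given the states, the pairs $\{u,v\}$ interact as independent Poisson processes of rate
$$\frac cn\big(1+\lambda\langle X_u(s),X_v(s)\rangle\big),\qquad 0<|\lambda|<1 .$$
The initial states $Z_u(0)$ are the node features. At time $t$ we predict the link intensity $y=\langle X_1(t),X_2(t)\rangle$. The *gain* of a predictor $\hat y$ is $\mathbb Ey^2-\mathbb E(y-\hat y)^2$.

The posterior mean $\hat y$ is optimal and has gain $\mathbb E\hat y^2$. The best 0–1 error in telling an interacting pair from a random pair is $\frac12-\frac{|\lambda|}4\mathbb E|\hat y|$, so zero gain means chance-level link prediction.

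A *backward walk* is a walk along events in $[0,t]$ whose times strictly decrease. We classify methods only by the events they read. Every method may use all node features, the model parameters and unlimited computation.

**Time-respecting method** ($\mathrm{tr}$). It reads the events on backward walks from nodes 1 and 2. This covers JODIE, TGAT, CAW, GraphMixer and SToNe, at any width and depth.

**Memory&GNN-based method** ($\mathrm{tr}+L$). It reads the events on backward walks from all nodes within $L$ hops of $\{1,2\}$. This covers TGN with $L$ layers.

**Unrestricted method** ($\mathrm{all}$). It reads every event in $[0,t]$.

We write $\mathrm{Gain}^\bullet_n(t)$ for the optimal gain of class $\bullet$. The *threshold* $c_\bullet$ is the infimum of the event rates $c$ for which $\limsup_n\mathrm{Gain}_n^\bullet(t)$ does not tend to zero as $t\to\infty$.

### 3.2 Assumptions and main theoretical results

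**Assumption 1.** The $Z_u$ are independent stationary copies of an irreducible Markov chain with generator $\mathsf A$.

**Assumption 2.** We have $\|x(z)\|\le1$, $\mathbb EX(0)=0$, and $\Sigma=\mathbb EX(0)X(0)^\top\succ0$.

The chain need not be reversible. Centering gives all states the same expected degree. The largest possible gain is $\mathbb Ey^2=\|\Sigma\|^2$.

**Definition 1** (Filtering function). For $S\succeq0$, observe one copy of the chain through $dY=S^{1/2}X\,ds+dB$, where $B$ is a standard Brownian motion. Let $f_t(S)$ be the second moment of $\mathbb E[X(t)\mid Z(0),Y_{[0,t]}]$. It decreases in $t$ to a limit $f(S)$. For $\kappa>0$, set
$$G_{\rm tr}(\kappa)=\sup\{\|Q\|^2:\ 0\preceq Q\preceq f(\kappa Q)\},$$
$$G_{\rm all}(\kappa)=\sup_{Q\succeq0}\ \big\{2\langle Q,f(\kappa Q)\rangle-\|Q\|^2\big\}.$$
Both are nondecreasing. Let $\kappa_\bullet=\inf\{\kappa:G_\bullet(\kappa)>0\}$.

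**Theorem 1** (Optimal gains). *Let $\kappa_\pm=c\lambda^2/(1\mp|\lambda|)$.*

*(a) For each $t$, $\mathrm{Gain}_n^{\rm tr}(t)$ and the gain of the memory model of Section 4 converge, as $n\to\infty$, to the same limit $g(t)$, and*
$$G_{\rm tr}(\kappa_-)\le\lim_{t\to\infty}g(t)\le G_{\rm tr}(\kappa_+).$$
*Moreover, $c_{{\rm tr}+L}=c_{\rm tr}$ for every fixed $L$.*

*(b) For each $t>0$, the gain of the $L$-layer GNN of Section 4 converges to a limit $g_L(t)$, and*
$$G_{\rm all}(\kappa_-)\le\lim_{L\to\infty}g_L(t)\le\limsup_{n\to\infty}\mathrm{Gain}_n^{\rm all}(t)\le G_{\rm all}(\kappa_+)+\frac{4\log|\mathcal Z|}{\kappa_+t}.$$

For $\bullet\in\{\mathrm{tr},\mathrm{all}\}$ it follows that
$$(1-|\lambda|)\,\kappa_\bullet\le\lambda^2c_\bullet\le(1+|\lambda|)\,\kappa_\bullet.\tag{1}$$

Call the model *isotropic* if some group of permutations of $\mathcal Z$ preserves $\mathsf A$ and acts on the embeddings through an irreducible orthogonal representation. Every model with $d=1$ is isotropic. So is the symmetric block model with any number of communities, in which the $x(z)$ form a regular simplex and all jumps have the same rate.

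**Theorem 2** (The price of respecting time). *Both $\kappa_{\rm all}$ and $\kappa_{\rm tr}$ are positive and finite.*

*(a) In every model, $\kappa_{\rm tr}\ge2\kappa_{\rm all}$. Hence $c_{\rm tr}/c_{\rm all}\ge2\,\frac{1-|\lambda|}{1+|\lambda|}$.*

*(b) In every isotropic model, $\kappa_{\rm tr}=2\kappa_{\rm all}$. Hence $c_{\rm tr}/c_{\rm all}\to2$ as $\lambda\to0$.*

*(c) There is an absolute constant $C$ such that, for every $d$, some model of rank $d$ has*
$$G_{\rm tr}(\kappa)=0\ \text{ for all }\kappa<d^2,\qquad G_{\rm all}(\kappa)\ge\big(1-C(d/\kappa)^{1/3}\big)\|\Sigma\|^2\ \text{ for all }\kappa.$$

In part (c), fix $\lambda$ and take $d\ll c\lambda^2\ll d^2$. A deep GNN then explains almost all the variance of $y$ at every time, while the gain of every time-respecting method tends to zero.

**Theorem 3** (Two communities). *Let $X\in\{\pm1\}$ change sign at rate $\rho/2$. For every $0<|\lambda|<1$,*
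$$c_{\rm tr}=2\rho/\lambda^2=2\,c_{\rm all}.$$

The proofs are in Appendices B–E.

### 3.3 Discussion on the prediction limits: insights and limitations

**Origin of the factor two.** Take $d=1$. A time-respecting method survives when messages of quality $q$ let a node filter its own state at quality $q$, that is, when $f(\kappa q)\ge q$. An unrestricted method survives when a free energy is positive. By Duncan's identity, that free energy is governed by the same function $f$, and the condition reads $2f(\kappa q)>q$. No linearization is involved, so the law also covers discontinuous transitions.

**Dependency on memory and depth.** A memory of $|\mathcal Z|$ numbers extracts everything that backward walks contain. Longer walks or deeper temporal attention add nothing to it. When $c_{\rm all}<c<c_{\rm tr}$, depth is necessary, it must grow with $t$, and it must include hops that go forward in time. This complements Cong et al. [2024], whose bounds concern the cost of training deep models.

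**Dependency on training and features.** By Lemma 4, the upper bounds for $\mathrm{tr}$ and $\mathrm{all}$ hold along any sequence $t_n\to\infty$. They still hold if the method is given the entire history up to time $t_n-\tau_n$, for any $\tau_n\to\infty$. They therefore cover weights trained on that history by any procedure. Lemma 4 also shows that removing the features leaves $c_{\rm all}$ unchanged. Since it can only raise $c_{\rm tr}$, the separation of thresholds does not rely on features.

**Limitations.** Outside Theorem 3, the thresholds at fixed $\lambda$ are determined only up to the factors in (1). Our two efficient algorithms use the features and known parameters, and we do not bound the depth needed. Indefinite kernels, including bipartite ones, are not covered. Architectures that repeatedly write neighborhood aggregates back into memory lie outside $\mathrm{tr}+L$.

## 4 Two simple algorithms

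### 4.1 Input data and neural architecture

Both algorithms are forms of belief propagation.

**Memory model.** Node $u$ stores a probability vector $p_u$ on $\mathcal Z$, initially the point mass at $Z_u(0)$. Write $m_u=\sum_zp_u(z)x(z)$. Between events, $\dot p_u=p_u\mathsf A$. When $u$ and $v$ interact, update
$$p_u(z)\leftarrow p_u(z)\,\frac{1+\lambda\langle x(z),m_v\rangle}{1+\lambda\langle m_u,m_v\rangle},$$
and simultaneously update $p_v$ in the same way. Predict $\langle m_1(t),m_2(t)\rangle$.

**GNN model.** Each node $u$ sends a message along each of its events $e$, whose time we denote by $s_e$. Start from $m^{(0)}_{u,e}=\mathbb E[X_u(s_e)\mid Z_u(0)]$. In layer $\ell+1$, take the law of the chain started at $Z_u(0)$ and reweight it by
$$\prod_{e'\ne e}\big(1+\lambda\langle X(s_{e'}),m^{(\ell)}_{v(e'),e'}\rangle\big).$$
Here $e'$ runs over the events of $u$ in $[0,t]$, and $v(e')$ is the other endpoint. The message $m^{(\ell+1)}_{u,e}$ is the mean of $X(s_e)$ under this law. In the last layer, nodes 1 and 2 use all their events and compute the mean of $X(t)$. Predict the inner product of the two means.

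### 4.2 Comparison to existing methods

**Comparison to JODIE.** The memory model has JODIE's information flow, with Bayes' rule as the recurrent cell.

**Comparison to TGAT.** TGAT's information flow restricts the product to $s_{e'}<s_e$. Dropping this restriction is what lowers the threshold from $c_{\rm tr}$ to $c_{\rm all}$. A layer still takes time linear in the number of events, using one forward–backward pass per node.

## 5 Conclusion

In latent-state temporal graphs with weak interactions, respecting time along message paths at least doubles the event rate needed for prediction. The factor is exactly two under symmetry and can grow linearly with the rank. The worst case at each rank, and the corresponding law for bipartite graphs, remain open.

---

# Appendix

**Organization.** Appendix A collects tools. Appendices B and C prove the two parts of Theorem 1. Appendices D and E prove Theorems 2 and 3.

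## A Useful lemmas

### A.1 Gaussian channels

A Gaussian channel outputs $a+W$, where the signal $a$ is a bounded random element of a Hilbert space and $W$ is independent white noise. Let $\mathrm{KL}(a)$ be the divergence of the output law from pure noise. We use three standard facts.

- $\mathrm{KL}(a)=\frac12\mathbb E\|a\|^2-I(a;a+W)$.
- Conditioning on side information $U$ raises the averaged divergence by $I(U;a+W)$.
- (Duncan) For $dY=a(s)\,ds+dB$, we have $\mathrm{KL}(a)=\frac12\int\mathbb E\big\|\mathbb E[a(s)\mid Y_{\le s}]\big\|^2ds$.

If $\|a\|,\|a'\|\le b$, then
$$|\mathrm{KL}(a)-\mathrm{KL}(a')|\le b\,\mathbb E\|a-a'\|.\tag{2}$$
Indeed, the log-likelihood ratio $\Lambda$ of the first channel changes by at most $b\|v\|$ under a shift by $v$. Gibbs' inequality gives $\mathrm{KL}(a')\ge\mathbb E\Lambda(a'+W)\ge\mathrm{KL}(a)-b\,\mathbb E\|a-a'\|$, and we may exchange $a$ and $a'$.

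Suppose an additional channel with signal $a$ changes the posterior mean of a vector of norm at most 1 from $m$ to $m'$. By Pinsker's inequality, $\mathbb E\|m'-m\|^2$ is at most twice the added mutual information. Hence
$$\mathbb E\|m'\|^2-\mathbb E\|m\|^2=\mathbb E\|m'-m\|^2\le\mathbb E\|a\|^2.\tag{3}$$

A *profile* is a bounded measurable PSD-valued function $S$ on $\mathbb R$ with compact support. Write $\|S\|_1=\int\|S(s)\|ds$. Observe a two-sided stationary chain through $dY=S(s)^{1/2}X(s)\,ds+dB$. Let $D[S]$ be the divergence of this channel, and let $M_s[S]$ be the second moment of $\mathbb E[X(s)\mid Y]$. A superscript $a$ means that $Z(a)$ is also given. Thus $f_t(S)=M_t^0[S1_{[0,t]}]$.

**Lemma 1.**

1. *$M_s[S]$ is monotone in $S$. For $a\le a'\le s$, we have $M_s[S]\preceq M^a_s[S]\preceq M_s^{a'}[S]=M_s^{a'}[S1_{[a',\infty)}]$.*
2. *$\|M_s[S]-M_{s'}[S']\|\le C(|s-s'|+\|S-S'\|_1)$.*
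3. *$D[S']-D[S]=\frac12\int\langle S'(s)-S(s),M_s[S]\rangle ds+O(\|S'-S\|_1^2)$.*
4. *For constant $S$,*
$$D[S1_{[0,w]}]\le\tfrac w2\langle S,f(S)\rangle\le D^0[S1_{[0,w]}]\le D[S1_{[0,w]}]+\log|\mathcal Z|.$$

*Monotonicity and items 2 and 3 also hold when some states are given.*

*Proof.* If $S'\succeq S$, the channel $S'$ is equivalent to the channel $S$ together with an independent channel $S'-S$. This and the Markov property give item 1. By stationarity, $f_t$ therefore decreases in $t$.

For such a pair, (3) bounds the trace of the PSD matrix $M_s[S']-M_s[S]$ by $\|S'-S\|_1$. The chain rule and Duncan's identity give $D[S']-D[S]=\frac12\int\langle S'-S,\widetilde M_s\rangle ds$ with $M_s[S]\preceq\widetilde M_s\preceq M_s[S']$. For a general pair, compare both profiles with $S+(S'-S)_+$. Together with $\mathbb E\|X(s)-X(s')\|\le C|s-s'|$, this proves items 2 and 3.

Without $Z(0)$, the filter at time $s$ has second moment at most $f_{s+r}(S)$ for every $r\ge0$, hence at most $f(S)$. With $Z(0)$, its second moment is $f_s(S)\succeq f(S)$. Duncan's identity and $I(Z(0);Y)\le\log|\mathcal Z|$ give item 4. ∎

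### A.2 Poisson observations lie between two Gaussian channels

**Lemma 2.** *Let $\zeta$ have any prior, let $\nu$ be a finite measure, and suppose $|a(e,\zeta)|\le|\lambda|$. Let $N$ be a Poisson process of intensity $(1+a(\cdot,\zeta))\nu$. Let $Y_\theta$ be the output of the Gaussian channel with signal $\sqrt\theta\,a(\cdot,\zeta)\in L^2(\nu)$. For bounded $g(\zeta)$, put $V(\cdot)=\mathbb E(\mathbb E[g\mid\cdot])^2$. Then*
$$V(Y_{1/(1+|\lambda|)})\le V(N)\le V(Y_{1/(1-|\lambda|)}).$$

*Proof.* Each observation is equivalent to $K$ conditionally independent copies with $\nu$ replaced by $\nu/K$. Let $\ell$ be the likelihood ratio of one copy against the null $a=0$. Under any prior, adding that copy increases $V$ by
$$\mathbb E_{\rm null}\big[\mathrm{Cov}(g,\ell)^2/\bar\ell\,\big],$$
where the covariance and the bar refer to the prior.

For a Poisson copy, outcomes with no point or with at least two points contribute $O(K^{-2})$. A single point at $e$ has $\ell=1+a(e,\zeta)+O(1/K)$. The increase is therefore
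$$\frac1K\int\frac{\mathrm{Cov}(g,a(e,\cdot))^2}{1+\bar a(e)}\,d\nu(e)+O(K^{-2}).$$

For a Gaussian copy, $\ell=1+\sqrt{\theta/K}\,W(a)+O(1/K)$ in every $L^p$. Jensen's inequality bounds the negative moments of $\bar\ell$, so $1/\bar\ell=1+O(K^{-1/2})$ in every $L^p$. The increase is
$$\frac\theta K\int\mathrm{Cov}(g,a(e,\cdot))^2\,d\nu(e)+O(K^{-3/2}).$$

Both errors are uniform over priors, and $|\bar a|\le|\lambda|$. Replace the copies one at a time, taking as prior the posterior given the other $K-1$ copies. The total error is $O(K^{-1/2})$. Let $K\to\infty$. ∎

### A.3 Receptive fields are trees

Each receptive field below gives every node $w$ that it reaches an inspection time $\tau_w$, and contains all events of $w$ in $[0,\tau_w]$.

- For $\mathrm{tr}+L$, we have $\tau_w=t$ up to depth $L$. Deeper nodes are inspected up to the time of the event through which they were reached. The class $\mathrm{tr}$ is the case $L=0$.
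- For the *$L$-ball*, which the $L$-layer GNN reads, $\tau_w=t$ below depth $L$ and $\tau_w=0$ at depth $L$.

In the *tree model*, the root has a stationary path. Each node $u$ has children at the times of a rate-$c$ Poisson process on $[0,\tau_u]$. A child $v$ attached at time $s$ has the stationary path law tilted by $1+\lambda\langle X_u(s),X_v(s)\rangle$. The tree is almost surely finite.

**Lemma 3.** *Fix $t$ and $L$. Sample two independent trees rooted at 1 and 2, name their other nodes uniformly without replacement, and give the remaining nodes independent stationary paths. The total variation distance between this law and the joint law of the receptive field and all $n$ paths tends to zero.*

*Proof.* Consider a forest $F$ with $k$ non-root nodes, and put $\tau_v=0$ outside $F$. The receptive field equals $F$ exactly when the inspected region contains the events of $F$ and no others. Relative to independent stationary paths and Lebesgue measure on event times, the graph model has density
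$$\Big(\frac cn\Big)^k\prod_{(u,v,s)\in F}\big(1+\lambda\langle X_u(s),X_v(s)\rangle\big)\ \exp\Big(-\frac cn\sum_{u<v}\int_0^{\tau_u\vee\tau_v}(1+\lambda\langle X_u,X_v\rangle)\,ds\Big).$$
The tree model has the same product over events, multiplied by $c^ke^{-c\sum_u\tau_u}/\big((n-2)\cdots(n-k-1)\big)$. The ratio of the two densities is
$$(1+o(1))\exp\Big(-c\lambda\sum_{u\in F}\int_0^{\tau_u}\Big\langle X_u,\frac1n\sum_{v\notin F}X_v\Big\rangle ds\Big).$$
In the tree model $k$ is tight, and the outside paths are independent and centered. So the ratio tends to 1 in probability, which proves the claim. ∎

Hence the limiting optimal gain is $\mathbb E\langle m_1,m_2\rangle^2=\|Q\|^2$, where $Q$ is the second moment of a root's posterior mean at time $t$.

We now derive the recursion for these second moments. Let $\mathsf P_s$ be the untilted law of a child attached at time $s$ together with its observed subtree $\mathcal T$. Put $m_s(\mathcal T)=\mathbb E_{\mathsf P_s}[X(s)\mid\mathcal T]$, and let $Q(s)$ be its second moment. Given the parent's path, the pairs $(s,\mathcal T)$ form a Poisson process of intensity
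$$\big(1+\lambda\langle X(s),m_s(\mathcal T)\rangle\big)\,c\,ds\,\mathsf P_s(d\mathcal T),\qquad s\in[0,\tau].\tag{4}$$
Since $\mathbb Em_s=0$, the likelihood of the parent's path is proportional to $\prod_i(1+\lambda\langle X(s_i),m_i\rangle)$. Thus both algorithms of Section 4 compute exact posterior means on their trees.

The Gaussian channel $Y_\theta$ associated with (4) is equivalent to the profile $\theta c\lambda^2Q1_{[0,\tau]}$. Apply Lemma 2, conditionally on $Z(0)$, to every linear functional of $X(r)$. The second moment $Q'(r)$ of the parent's posterior mean satisfies
$$M^0_r[\kappa_-Q1_{[0,\tau]}]\preceq Q'(r)\preceq M_r^0[\kappa_+Q1_{[0,\tau]}].\tag{5}$$

### A.4 Dependency on the horizon and the features

**Lemma 4.** *For $\bullet\in\{\mathrm{tr},\mathrm{all}\}$, the optimal gain at time $h+t$, when all paths and events up to time $h$ are also given, equals $\mathrm{Gain}_n^\bullet(t)$. In particular, $\mathrm{Gain}_n^\bullet$ is nonincreasing. Without features, the optimal unrestricted gain is at least*
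$$\tfrac{1-|\lambda|}{1+|\lambda|}\,\mathrm{Gain}_n^{\rm all}(t)-O(1/t).$$

*Proof.* Given the states at time $h$, the target and the part of the receptive field after $h$ are independent of the earlier history. Stationarity gives the first claim.

By the likelihood formula for point processes [Brémaud, 1981], the divergence of the events from the model with $\lambda=0$ is
$$\frac{c(n-1)}2\int_0^t\mathbb E\phi(\lambda\hat y_s)\,ds,\qquad\phi(z)=(1+z)\log(1+z)-z,$$
where $\hat y_s$ is the optimal predictor at time $s$. For $|z|\le|\lambda|$, the ratio $2\phi(z)/z^2$ lies between $1/(1+|\lambda|)$ and $1/(1-|\lambda|)$. Conditioning on the features adds at most $n\log|\mathcal Z|$ to the divergence. The gain is nonincreasing in time with features, and nondecreasing without them. Comparing the two integrals proves the last claim. ∎

## B Optimal gain of time-respecting methods

**Proof of Theorem 1(a).** By Appendix A.3, the memory model is asymptotically optimal and $g(t)=\|Q(t)\|^2$, where
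$$Q(t)\preceq M_t^0[\kappa_+Q1_{[0,t]}].$$
The limit of $g$ exists by Lemma 4.

*Lower bound.* Let $0\preceq U\preceq f(\kappa_-U)$. Let $Q^{(k)}(t)$ be the second moment when the paths at depth $k$ are also revealed. Then $Q^{(0)}=\Sigma\succeq U$. If $Q^{(k)}\succeq U$ at all times, (5) gives
$$Q^{(k+1)}(t)\succeq f_t(\kappa_-U)\succeq U.$$
The tree is finite, so $Q^{(k)}(t)\to Q(t)$. Hence $g(t)\ge\|U\|^2$.

*Upper bound.* Put $U_0=\Sigma$ and $U_{k+1}=f(\kappa_+U_k)$. This sequence decreases to a limit $U$. We have $U\preceq f_w(\kappa_+U_k)$ for all $k$ and $w$. Since $f_w$ is continuous, letting $k\to\infty$ and then $w\to\infty$ gives $U\preceq f(\kappa_+U)$.

We claim that for all $k$ and $\varepsilon>0$, $Q(t)\preceq U_k+\varepsilon I$ for large $t$. This is clear for $k=0$. If it holds for $k$, revealing $Z(t-w)$ gives $Q(t)\preceq f_w(\kappa_+(U_k+\varepsilon I))$ for large $t$. Choosing $w$ large and then $\varepsilon$ small proves the claim for $k+1$. Thus $\lim_tg(t)\le\|U\|^2\le G_{\rm tr}(\kappa_+)$.

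*Additional layers.* Clearly $c_{{\rm tr}+L}\le c_{\rm tr}$. For the converse, suppose $Q(s)\to0$. In the tree for $\mathrm{tr}+L$ with horizon $t$, let $Q_j^t(s)$ be the second moment at depth $j$, so that $Q^t_{L+1}=Q1_{[0,t]}$. We show by downward induction on $j$ that $\sup_{t\ge s}\|Q_j^t(s)\|\to0$ as $s\to\infty$.

For $s\ge w$, apply (5) and reveal $Z(s-w)$ and $Z(s+w)$. Observations outside this window become irrelevant, and (3) gives
$$\operatorname{tr}Q_j^t(s)\le\mathbb E\big\|\mathbb E[X(0)\mid Z(-w),Z(w)]\big\|^2+\kappa_+\int_{s-w}^{s+w}\|Q_{j+1}^t(r)\|\,dr.$$
The integral vanishes as $s\to\infty$, uniformly in $t$, by induction. The first term vanishes as $w\to\infty$, by ergodicity. So the gain $\|Q_0^t(t)\|^2$ tends to zero. ∎

## C Optimal gain of unrestricted methods

### C.1 Proof sketch

Fix $\kappa>0$. A profile $Q$ supported on $[0,T]$ is a *supersolution* if $M_s^0[\kappa Q]\preceq Q(s)$ for all $s\in[0,T]$. For any profile $R$, define
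$$\Psi(R)=\frac4\kappa D[\kappa R]-\int\|R(s)\|^2ds.$$

- The messages of the deep GNN form a supersolution. Lemma 5 bounds the endpoint of every supersolution from below in terms of $\Psi$.
- Lemma 6 shows that constant profiles maximize $\Psi$ per unit time.
- Lemma 7 bounds the information in the whole graph from above in terms of $\Psi$.

### C.2 Useful lemmas

**Lemma 5.** *Let $Q$ be a supersolution on $[0,T]$, and let $R$ be a profile supported on $[0,\tau]$. Then $\Psi(R)\le\tau\|Q(T)\|^2$. In particular, $\|Q(T)\|^2\ge G_{\rm all}(\kappa)$.*

*Proof.* Replace $Q(s)$ by $M_s^0[\kappa Q]$ on $[0,T]$. This is a smaller supersolution, and it is Lipschitz on $[0,T]$. It dominates the second moment of $\mathbb E[X(s)\mid Z(0)]$, which is positive definite because $e^{s\mathsf A}$ is invertible and $\Sigma\succ0$. So $Q\succeq\varepsilon I$ on $[0,T]$ for some $\varepsilon>0$. Constants below may depend on everything except $h$.

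We erase $R$ by sliding $Q$ across it from right to left. Let $h=T/J$ and $I_i=[ih,(i+1)h)$. Replace $R$ on each cell $I_i$ by its average $R_i$. This changes $\Psi(R)$ by $o(1)$ as $h\to0$. For $0\le j\le J$, let $\Pi_j$ be the Euclidean projection onto the convex set
$$K_j=\{U:0\preceq U\preceq Q(jh)\}.$$
Define
$$R_{i,j}=\begin{cases}R_i,&j<0,\\ \Pi_jR_{i,j-1},&0\le j\le J,\\ 0,&j>J,\end{cases}\qquad\delta_{i,j}=R_{i,j-1}-R_{i,j}.$$
Since $Q$ is Lipschitz and $Q\succeq\varepsilon I$, we have $K_{j-1}\subset(1+Ch)K_j$. Hence $\|\delta_{i,j}\|\le Ch$ for $1\le j\le J$. For $j=0$ and $j=J+1$ we have $\|\delta_{i,j}\|\le C$, and all other $\delta_{i,j}$ vanish.

For $a\in\mathbb Z$, let $R^a$ be the profile equal to $R_{i,i-a}$ on $I_i$. It equals $R$ for large $a$ and vanishes for very negative $a$. It changes at $O(1/h)$ values of $a$, and $\|R^{a+1}-R^a\|_1\le Ch$.

Let $s\in I_i$ with $j=i-a\in[0,J+1]$. After time $ah$, the profile $R^a$ is dominated by a profile within $O(h)$ in $L^1$ of $Q(\cdot-ah)$. Reveal $Z(ah)$, and use Lemma 1 and the supersolution property. This gives
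$$0\preceq M_s[\kappa R^a]\preceq Q(\min(j,J)h)+ChI.$$
So $M_s[\kappa R^a]$ lies within $O(h)$ of $K_{\min(j,J)}$.

For $j\le J$, the projection satisfies $\langle\delta_{i,j},U\rangle\le\langle\delta_{i,j},R_{i,j}\rangle$ for every $U\in K_j$. Therefore
$$\langle\delta_{i,j},M_s[\kappa R^a]\rangle\le\tfrac12\big(\|R_{i,j-1}\|^2-\|R_{i,j}\|^2\big)+Ch\|\delta_{i,j}\|.$$
For $j=J+1$ we have $\delta_{i,j}=R_{i,J}$, so the left side is at most $\frac12\|R_{i,J}\|^2+\frac12\|Q(T)\|^2+Ch$. For each $i$, these bounds sum over $j$ to $\frac12(\|R_i\|^2+\|Q(T)\|^2)+O(h)$.

Apply Lemma 1(3) to $D[\kappa R^{a+1}]-D[\kappa R^a]$ and sum over $a$. Only cells meeting $[0,\tau]$ contribute, and the quadratic errors total $O(h)$. We obtain
$$D[\kappa R]\le\frac\kappa4\Big(\int\|R\|^2+\tau\|Q(T)\|^2\Big)+O(h).$$
Let $h\to0$. For the last claim, take $R$ constant, use Lemma 1(4), and let $\tau\to\infty$. ∎

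**Lemma 6.** *Every profile $R$ supported on $[0,\tau]$ satisfies $\Psi(R)\le\tau G_{\rm all}(\kappa)$. In an isotropic model, $f(sI)$ is a multiple of $I$, and the supremum defining $G_{\rm all}$ may be restricted to multiples of $I$.*

*Proof.* Let $T=w^2$, where $w$ is a positive integer. Iterate the map $Q\mapsto M^0_\cdot[\kappa Q]1_{[0,T]}$ starting from zero. The iterates increase to a fixed point $Q$, which is Lipschitz on $[0,T]$.

If a profile $S$ is nonincreasing on $[0,\infty)$, then revealing $Z(h)$ and shifting time gives
$$M^0_{s+h}[S]\preceq M_s^0[S(\cdot+h)1_{[0,\infty)}]\preceq M_s^0[S].$$
By induction every iterate is nonincreasing on $[0,\infty)$, and so is $Q$.

Put $\chi(a)=D^a[\kappa Q1_{[a,\infty)}]$. For $0\le a<a+h\le T$, stationarity gives $\chi(a+h)=D^a[\kappa Q(\cdot+h)1_{[a,\infty)}]$. Also $M_s^a[\kappa Q1_{[a,\infty)}]\succeq Q(s)$ for $s\in[a,T]$. By Lemma 1(3),
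$$\begin{aligned}\chi(a)-\chi(a+h)&\ge\frac\kappa2\int_a^T\langle Q(s)-Q(s+h),Q(s)\rangle\,ds-O(h^2)\\&=\frac\kappa4\int_a^{a+h}\|Q(s)\|^2ds+\frac\kappa4\int_a^T\|Q(s)-Q(s+h)\|^2ds-O(h^2).\end{aligned}$$
The last integral is at least $h\|Q(T)\|^2$, because $Q$ vanishes after $T$. Sum over a partition of $[a,a+w]\subset[0,T]$ and let $h\to0$:
$$\chi(a)-\chi(a+w)\ge\frac{\kappa w}4\big(\|Q(a+w)\|^2+\|Q(T)\|^2\big).$$

On the other hand, split the observation at time $a+w$ by the chain rule, and reveal $Z(a+w)$ for the second part. Monotonicity of $Q$ and Lemma 1(4) give
$$\chi(a)-\chi(a+w)\le D^a[\kappa Q1_{[a,a+w]}]\le\frac{\kappa w}2\langle Q(a),f(\kappa Q(a))\rangle+\log|\mathcal Z|.$$

Since $\|Q\|\le1$, some $a\in\{0,w,\dots,T-w\}$ has $\|Q(a)\|^2-\|Q(a+w)\|^2\le1/w$. For this $a$,
$$\|Q(T)\|^2\le2\langle Q(a),f(\kappa Q(a))\rangle-\|Q(a)\|^2+O(1/w).\tag{6}$$
Combine (6) with Lemma 5 and let $w\to\infty$. This proves the first claim.

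In an isotropic model, a profile of multiples of $I$ produces second moments that commute with the representation. By irreducibility, such a symmetric matrix is a multiple of $I$. This applies to $f(sI)$ and to $Q(a)$. Now (6) and $G_{\rm all}(\kappa)\le\|Q(T)\|^2$ prove the second claim. ∎

The next proof follows El Alaoui and Krzakala [2018]. We add a polar decomposition to handle matrix overlaps.

**Lemma 7.** *Let $\mathrm{KL}_n$ be the divergence of the channel*
$$dY_{uv}=\sqrt{\kappa/n}\,\langle X_u,X_v\rangle\,ds+dB_{uv},\qquad u<v,\quad s\in[0,t].$$
*Then $\limsup_n\mathrm{KL}_n/n\le\frac{\kappa t}4G_{\rm all}(\kappa)$.*

*Proof.* Divide $[0,t]$ into $J$ cells of length $h$. On cell $j$, freeze $X_u$ at its initial value $\xi_{uj}$. By (2), this changes the divergence by $O(n\sqrt h)$. Put $b=\kappa h$, and add channels with signals $\sqrt{b/2n}\,\|\xi_{uj}\|^2$, which can only increase the divergence. Define
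$$R_j(\xi,\xi')=\frac1n\sum_u\xi_{uj}\xi_{uj}'^\top,\qquad\Gamma(\xi,\xi')=\frac{bn}2\sum_j\|R_j(\xi,\xi')\|^2.$$
Then $\Gamma$ is the inner product of the signals of $\xi$ and $\xi'$. Let $p$ be the prior, $\xi^*$ the true configuration, and $H$ an independent centered Gaussian field with covariance $\Gamma$. The divergence equals
$$\mathbb E\log\sum_\xi p(\xi)\exp\big(H(\xi)-\tfrac12\Gamma(\xi,\xi)+\Gamma(\xi,\xi^*)\big).$$

Split the sum into parts $\Xi_r$ according to the value $r=(R_j(\xi,\xi^*))_j$. There are at most $(n+1)^{J|\mathcal Z|^2}$ possible values. For each nonempty part, $\log\Xi_r$ is $O(\sqrt n)$-Lipschitz in the noise. By Gaussian concentration, the divergence is at most $\mathbb E_{\xi^*}\max_r\mathbb E_H\log\Xi_r+o(n)$.

Fix $r$, and write $r_j=U_jO_j$ with $U_j\succeq0$ and $O_j$ orthogonal. Put $\|r\|^2=\sum_j\|r_j\|^2$. Let
$$H'(\xi)=\sqrt b\sum_{u,j}\langle U_j^{1/2}\xi_{uj},W_{uj}\rangle,$$
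with independent standard Gaussian vectors $W_{uj}$. Its covariance is $\Gamma'=bn\sum_j\langle U_j,R_j\rangle$, so $\Gamma-\Gamma'\ge-\frac{bn}2\|r\|^2$.

Replace $H-\frac12\operatorname{Var}H$ in $\Xi_r$ by $H_\theta-\frac12\operatorname{Var}H_\theta$, where $H_\theta=\sqrt\theta H+\sqrt{1-\theta}H'$. By Gaussian integration by parts, the derivative of $\mathbb E\log\Xi_r$ in $\theta$ is the expected average of $-\frac12(\Gamma-\Gamma')$ over two Gibbs samples. So replacing $H$ by $H'$ costs at most $\frac{bn}4\|r\|^2$.

On the part indexed by $r$,
$$\Gamma(\xi,\xi^*)=b\sum_{u,j}\xi_{uj}^\top r_j\xi^*_{uj}-\frac{bn}2\|r\|^2.$$
Substitute this and extend the sum to all $\xi$. The sum factorizes over nodes, giving
$$\mathbb E_H\log\Xi_r\le\sum_u\mathbb E_W\Lambda_r\Big(\big(\sqrt b\,U_j^{1/2}O_j\xi^*_{uj}+W_{uj}\big)_j\Big)-\frac{bn}4\|r\|^2.$$
Here $\Lambda_r$ is the log-likelihood ratio of the one-node channel with signal $(\sqrt b\,U_j^{1/2}\xi_j)_j$.

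The summands are i.i.d. and bounded uniformly in $r$. By Hoeffding's inequality and a union bound, we may replace them by their means at a cost $o(n)$. By Gibbs' inequality, each mean is at most the divergence of the signal $(\sqrt b\,U_j^{1/2}O_j\xi_j)_j$. By (2), that divergence is at most $D[\kappa R]+O(\sqrt h)$, where $R=O_j^\top U_jO_j$ on cell $j$. Finally, $b\|r\|^2=\kappa\int\|R\|^2$. Hence
$$\limsup_n\mathrm{KL}_n/n\le\frac\kappa4\sup_R\Psi(R)+O(\sqrt h),$$
where $R$ ranges over profiles on $[0,t]$. Apply Lemma 6 and let $h\to0$. ∎

### C.3 Proof of Theorem 1(b)

Let $Q_L(s)$, for $s\in[0,t]$, be the second moment of the root's posterior mean given the $L$-ball. Then $g_L(t)=\|Q_L(t)\|^2$. The $Q_L$ increase in $L$, and (5) gives $Q_{L+1}(s)\succeq M_s^0[\kappa_-Q_L]$. By Lemma 1(2), their limit is a supersolution for $\kappa_-$. Lemma 5 gives the first inequality. The second holds by definition of the optimal gain.

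By Lemma 2, applied to the whole graph, $\mathrm{Gain}_n^{\rm all}(t)$ is at most the optimal gain $\gamma_n(t)$ from the features and the channel of Lemma 7 with $\kappa=\kappa_+$. As in Lemma 4, $\gamma_n$ is nonincreasing. Duncan's identity, conditionally on the features, gives
$$\frac{\kappa_+(n-1)}4\,t\,\gamma_n(t)\le\frac{\kappa_+(n-1)}4\int_0^t\gamma_n(s)\,ds\le\mathrm{KL}_n+n\log|\mathcal Z|.$$
Lemma 7 completes the proof. ∎

## D The price of respecting time

**Proof of Theorem 2.** Substituting $S=\kappa Q$ in the definition of $G_{\rm all}$ gives
$$\kappa_{\rm all}=\inf_{S\succeq0,\ S\ne0}\frac{\|S\|^2}{2\langle S,f(S)\rangle}.\tag{7}$$

*Finiteness and positivity.* Averaging $dY$ over a short window shows that $f(sI)\to\Sigma$ as $s\to\infty$. So $Q=sI/\kappa$ satisfies $Q\preceq f(\kappa Q)$ for some $s$ and all large $\kappa$, and both thresholds are finite.

Let $X'$ be an independent copy of $X$. The divergence is at most the logarithm of the second moment of the likelihood ratio, so
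$$D[S1_{[0,w]}]\le\log\mathbb E\exp\int_0^wX^\top SX'\,ds.$$
The growth rate of the right side is the Perron eigenvalue of the generator of $(Z,Z')$ plus the diagonal matrix with entries $x(z)^\top Sx(z')$. This eigenvalue is analytic near $S=0$. It vanishes there, and so does its gradient, because $\mathbb EX=0$. Hence $\langle S,f(S)\rangle=O(\|S\|^2)$ near zero. Since also $\langle S,f(S)\rangle\le\|S\|$ everywhere, (7) is positive.

*(a)* Suppose $0\ne Q\preceq f(\kappa Q)$. Then $S=\kappa Q$ satisfies $\langle S,f(S)\rangle\ge\|S\|^2/\kappa$. By (7), $\kappa\ge2\kappa_{\rm all}$.

*(b)* Let $\kappa>2\kappa_{\rm all}$, so that $G_{\rm all}(\kappa/2)>0$. By Lemma 6, some $q>0$ has $2f(\kappa qI/2)\succ qI$. Then $Q=qI/2$ satisfies $Q\preceq f(\kappa Q)$, so $G_{\rm tr}(\kappa)>0$. In both (a) and (b), the statement about $c_{\rm tr}/c_{\rm all}$ follows from (1).

*(c)* Let the state be a register $z\in\{\pm1\}^d$, with $x(z)=z/\sqrt d$. At rate 1, every bit moves one place to the right, the last bit is dropped, and a fresh uniform bit enters the first place. The chain is irreducible with uniform stationary law, and $\Sigma=I/d$.

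Suppose $0\ne Q\preceq f(\kappa Q)$, and let $j$ be the first index with $Q_{jj}>0$. Since $Q$ is PSD, its first $j-1$ rows vanish. So the channel $\kappa Q$ does not see the first $j-1$ places.

Consider the bit in place $j$ at time $t$. With probability tending to one as $t\to\infty$, it entered after time 0. Reveal the shift times and all other bits. Our bit is still uniform, and it has affected the output only since the last shift. If that shift occurred $\alpha$ time units ago, the bit is seen through a Gaussian channel of energy $\kappa Q_{jj}\alpha/d$. Since $\mathbb E\alpha\le1$ and $X_j$ is the bit divided by $\sqrt d$, (3) gives
$$Q_{jj}\le f(\kappa Q)_{jj}\le\kappa Q_{jj}/d^2.$$
Hence $\kappa\ge d^2$.

For the unrestricted bound, let $s\ge1$, and freeze the path on cells of length $h\le1$. By (2), this changes $D[sI1_{[0,w]}]$ by at most $2sw\sqrt h$. The frozen path is determined by the initial state, the number of shifts in each cell, and the fresh bits. Its entropy is therefore at most $d\log2+C(1+w/h)$, with $C$ absolute. Using Lemma 1(4) and $\mathrm{KL}=\frac12\mathbb E\|a\|^2-I$, we get
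$$\frac{sw}2\operatorname{tr}f(sI)\ge\frac{sw}2-2sw\sqrt h-d\log2-C(1+w/h).$$
Let $w\to\infty$ and take $h=s^{-2/3}$. Then $\operatorname{tr}f(sI)\ge1-C's^{-1/3}$. For $\kappa\ge d$, choose $Q=I/d$ and $s=\kappa/d$:
$$G_{\rm all}(\kappa)\ge\frac{2\operatorname{tr}f(sI)-1}d\ge\big(1-2C'(d/\kappa)^{1/3}\big)\|\Sigma\|^2.$$
For $\kappa<d$ the claim is trivial once the constant is at least 1. ∎

## E Exact thresholds for two communities

**Proof of Theorem 3.** Put $\kappa=c\lambda^2$, and note that $\mathbb EX(r)X(s)=e^{-\rho|r-s|}$. Write $q$ and $q'$ for the scalars $Q$ and $Q'$ in (5). The features give $q(s)\ge e^{-2\rho s}$. We replace (5) by two bounds that lose nothing in $\lambda$. For every $\psi$ with $0\le\psi\le q1_{[0,\tau]}$,
$$\kappa\int e^{-2\rho|r-s|}\psi(s)\,ds-\Big(\kappa\int\psi\Big)^2\ \le\ q'(r)\ \le\ e^{-2\rho r}+\kappa\int_0^\tau e^{-2\rho|r-s|}q(s)\,ds.\tag{8}$$

The upper bound is a subadditivity estimate in the manner of Evans et al. [2000]. Take two conditionally independent, sign-symmetric observations of a uniform bit, with posterior means $m$ and $m'$. Their joint posterior mean has second moment $\mathbb E\frac{(m+m')^2}{1+mm'}$, with $m$ and $m'$ drawn independently. Averaging over the sign of $m'$, this equals
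$$\mathbb E\,\frac{m^2+m'^2-2m^2m'^2}{1-m^2m'^2}\le\mathbb Em^2+\mathbb Em'^2,$$
where the fraction is read as 1 if $|mm'|=1$. Passing through a binary symmetric channel of correlation $\eta$ multiplies the second moment by $\eta^2$. Apply these two rules along the parent's timeline, given its event times, and then average over those times.

For the lower bound, use the estimator
$$V=\sum_i\lambda e^{-\rho|r-s_i|}\frac{\psi(s_i)}{q(s_i)}\,m_i,$$
and let $b=\kappa\int e^{-2\rho|r-s|}\psi(s)\,ds$. By (4),
$$\mathbb E[VX(r)]=b,\qquad\mathbb E\operatorname{Var}(V\mid X)\le b,\qquad|\mathbb E[V\mid X]|\le\kappa\textstyle\int\psi.$$
Now use $q'(r)\ge2\mathbb E[VX(r)]-\mathbb EV^2$.

*Below the thresholds.* Let $\sigma=1$ for $\mathrm{tr}$, where $\tau=r$ in (8), and $\sigma=2$ for $\mathrm{all}$, where $\tau=t$. Suppose $\sigma\kappa<2\rho$. Choose $\gamma\in(0,2\rho)$ with $\theta=\sigma\kappa/(2\rho-\gamma)<1$. Reveal the paths at depth $k$ of the tree, and call the resulting second moment $q^{(k)}$. Induction with (8) gives
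$$q^{(k)}(s)\le\theta^k+e^{-\gamma s}/(1-\theta).$$

The limiting gain is at most $q^{(k)}(t)^2$. For $\mathrm{tr}$ this is immediate. For $\mathrm{all}$, reveal the paths of all nodes at distance at least $k$ from $\{1,2\}$. Events outside the $k$-ball join two such nodes and carry no further information, so Lemma 3 applies. Letting $k\to\infty$ and then $t\to\infty$ shows that the gain vanishes.

*Time-respecting methods, $\kappa>2\rho$.* Choose $0<h<w$ with $\kappa\int_h^we^{-2\rho s}ds>1$, and take a small $\varepsilon<e^{-2\rho w}$. Then $q\ge\varepsilon$ on $[0,w]$. Suppose $q\ge\varepsilon$ on $[0,t_0]$, where $t_0\ge w$. For $r\in[t_0,t_0+h]$, apply (8) with $\psi=\varepsilon1_{[r-w,r-h]}$. If $\varepsilon$ is small enough, independently of $t_0$, this gives $q(r)\ge\varepsilon$. Hence $g(t)\ge\varepsilon^2$ for all $t$.

*Unrestricted methods, $\kappa>\rho$.* Let $q$ be the increasing limit of the second moments for the $L$-balls with horizon $t$. It satisfies the lower bound in (8) with $q'=q$, as one sees by using $\min(\psi,q_L)$ and letting $L\to\infty$. It is Lipschitz on $[0,t]$ with a constant $C$ independent of $t$.

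For large $w$, the kernel $\kappa e^{-2\rho|r-s|}$ on $[0,w]$ has top eigenvalue $\mu>1$, since the Rayleigh quotient of the constant function tends to $\kappa/\rho$. Its eigenfunction $\varphi$ is continuous and positive. Normalize it so that $\max\varphi=1$. Choose $\varepsilon\le e^{-2\rho w}$ so small that
$$\delta=(\mu-1)\varepsilon\min\varphi-(\kappa w\varepsilon)^2>0.$$

Let $t\ge w$. Suppose $q\ge\varepsilon\varphi(\cdot-a)$ on $[a,a+w]$, which holds for $a=0$. By (8), $q\ge\varepsilon\varphi(\cdot-a)+\delta$ on that interval. By the Lipschitz bound, the hypothesis then holds at $a+h$ whenever $0\le h\le\delta/C$ and $a+h+w\le t$. Sliding the interval until it ends at $t$ gives $q(t)\ge\varepsilon\min\varphi$, uniformly in $t$.

Thus $\lambda^2c_{\rm tr}=2\rho$ and $\lambda^2c_{\rm all}=\rho$. ∎
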